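\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cp}{\stackrel{P}{\to}}
\newcommand{\cd}{\stackrel{d}{\to}}
\newcommand{\F}{\mathcal F}

\title{Sharp Berry--Esseen Bounds for Experiments with Matched Pairs\\ and Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy of normal approximations for the Wald estimator of the local average treatment effect when $2n$ i.i.d.\ units are randomized in pairs. Bai, Guo, Shaikh and Tabord-Meehan proved that the estimator is asymptotically normal for a fixed distribution with Lipschitz conditional moments, provided that paired units become close. We first bound the error in their approximation from above and below for every pairing rule, and give a necessary and sufficient condition for their conclusion. Our main result concerns pairs formed by sorting on a prespecified index of the covariates. With a finite-sample variance in place of the limiting one, the error is at most of order $n^{-1/2}$, and the constant depends only on outcome moments and the strength of the first stage. Smoothness, closeness of the pairs and the dimension of the covariates play no role. The bound is sharp, and its analogue for minimum-distance matching is false. Finally, we estimate the variance from adjacent units in different pairs. The resulting Anderson--Rubin confidence set has coverage within a universal multiple of $\sqrt{\kappa/n}$ of its nominal level at every instrument strength, where $\kappa$ is a standardized fourth moment. With a one-to-one index, the procedure is also asymptotically efficient at each fixed distribution.
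\end{abstract}

\section{Introduction}

This paper is about the accuracy of large-sample inference for the local average treatment effect (LATE) of \citet{IA} in paired experiments. Units are drawn i.i.d., baseline covariates are used to pair them, and a coin flip decides which member of each pair is offered treatment. Units need not comply with their assignment. The main theorem of \citet[Theorem 3.1]{BGST} states that the Wald estimator is then asymptotically normal, with a variance $\nu^2$ equal to the efficiency bound. That theorem holds the distribution fixed, assumes Lipschitz conditional moments, and requires within-pair covariate distances to vanish. It gives no error bound. It therefore says little about an experiment with many covariates, where close pairs do not exist, or with few compliers.

We first allow an arbitrary pairing rule. We show that the error of the $N(0,\nu^2)$ approximation is governed by one measure of within-pair imbalance, through upper and lower bounds whose dependence on the imbalance differs by a logarithm. Under second moments alone, the conclusion of \citet{BGST} holds if and only if this imbalance vanishes. With five or more covariates, no pairing rule can guarantee an error of order $n^{-1/2}$ for this approximation, even in linear models.

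Next, we show that the difficulty disappears for the common design that sorts units on an index and pairs neighbors, once $\nu^2$ is replaced by its finite-sample counterpart. Theorem \ref{thm:sorted} is a sharp Berry--Esseen bound with a universal constant and no condition on the covariates. Theorem \ref{thm:student} gives the same rate for feasible statistics, including one whose error bound does not depend on the share of compliers. The variance estimator averages squared differences between neighbors that were \emph{not} paired. It works because a sum over paired neighbors and the same sum over unpaired neighbors differ by only $O(\sqrt n)$, however irregular the summand (Lemma \ref{lem:parity}). We show by example that neither minimum-distance matching nor the usual ``pairs of pairs'' variance estimator has these guarantees.

The closest earlier results are those of \citet{BGST}, which build on \citet{BRS}; \citet{BLST} treat general moment conditions and prove the efficiency bound. \citet{C21,C24} removed the Lipschitz conditions from such limit theorems by an $L^2$ approximation argument, which we reuse in Remark \ref{rem:close}. These theorems hold the distribution fixed and assume close matches. \citet{C26} expresses the excess variance of a design as an expected imbalance and finds its minimax order over smoothness classes. Those bounds concern the variance, whereas ours concern the distribution and the coverage of confidence sets. Berry--Esseen bounds are known for stratified randomization of a fixed population \citep{TYD}, where the pairs are not random and variance estimators are in general conservative \citep{BHRST}. Tests in the style of \citet{AR} have been developed for fixed populations by \citet{IR} and \citet{ACL}, among others.

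Several of our tools have precedents. Successive-difference variance estimators go back to \citet{vN}, and \citet{Fuller} randomized stratum boundaries to make a variance estimable in one-per-stratum surveys. Here i.i.d.\ sampling supplies that randomness. Sums over neighbors in a sorted sample are studied without smoothness in work on the rank correlation of \citet{Chatterjee}. Our conditional normal approximation uses an inequality of \citet{CS}. To our knowledge, the superpopulation Berry--Esseen bounds below, and the second-moment bound for alternating sums behind them, are new.

Section \ref{sec:setup} sets out the model, Section \ref{sec:main} states the results, and Section \ref{sec:recs} draws practical conclusions. The Appendix contains the proofs.

\section{Setup and Notation}\label{sec:setup}

Unit $i$ has covariates $X_i$ in a standard Borel space, such as $\mathbf R^{k_x}$. It has an assignment $A_i\in\{0,1\}$, potential take-up decisions $D_i(a)\in\{0,1\}$ and potential outcomes $Y_i(d)\in\mathbf R$. We observe $X_i$, $A_i$, $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. The vectors $(Y_i(1),Y_i(0),D_i(1),D_i(0),X_i)$, $1\le i\le 2n$, are i.i.d.\ with distribution $Q$, and $n\ge2$. Write $C_i=I\{D_i(1)>D_i(0)\}$ and $p=P\{C_i=1\}$. The LATE and the transformed outcomes are
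\[
\Delta=E[Y_i(1)-Y_i(0)\mid C_i=1]~,\qquad Y_i^*(a)=Y_i(D_i(a))-\Delta D_i(a)~.
\]

\begin{assumption}\label{ass:Q}
(a) $E[Y_i(d)^2]<\infty$ for $d\in\{0,1\}$. (b) $D_i(1)\ge D_i(0)$ almost surely, and $p>0$. (c) $s^2:=E[\var[Y_i^*(1)|X_i]+\var[Y_i^*(0)|X_i]]>0$.
\end{assumption}

By (b), $Y_i^*(1)$ and $Y_i^*(0)$ have the same mean. Let $Z_i(a)=Y_i^*(a)-E[Y_i^*(a)]$, and define
\[
g(x)=\tfrac12E[Z_i(1)+Z_i(0)\mid X_i=x]~,\qquad \tau(x)=E[Z_i(1)-Z_i(0)\mid X_i=x]~.
\]
To permit random tie-breaking, let $\zeta_1,\dots,\zeta_{2n}$ be i.i.d.\ uniform on $[0,1]$ and independent of the sample. Let $\F$ be the $\sigma$-field generated by $(X_i,\zeta_i)_{i\le 2n}$.

\begin{assumption}\label{ass:A}
The pairs are $\{\pi(2j-1),\pi(2j)\}$, $1\le j\le n$, for an $\F$-measurable permutation $\pi(\cdot)$. Given $\F$ and all potential outcomes and take-up decisions, independent fair coins select one unit of each pair to have $A_i=1$. The other has $A_i=0$.
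\end{assumption}

Most of our results concern the following pairing rule.

\begin{assumption}\label{ass:sort}
For a nonrandom real-valued Borel function $h$, the permutation lists the units in increasing order of $h(X_i)$, with ties broken by $\zeta_i$.
\end{assumption}

The index $h$ may depend on $n$. It may be a baseline outcome, a position along a space-filling curve or, by conditioning, a score fitted on independent data.

The first-stage estimator, the Wald estimator and the moment function are
\[
\hat p_n=\frac1n\sum_{i\le 2n}(2A_i-1)D_i~,\quad \hat\Delta_n=\frac1{n\hat p_n}\sum_{i\le 2n}(2A_i-1)Y_i~,\quad T_n(\delta)=\frac1{\sqrt n}\sum_{i\le 2n}(2A_i-1)(Y_i-\delta D_i)~.
\]
A ratio with a zero denominator is set to zero. Define the imbalance
\[
B_n=\frac1n\sum_{j\le n}\big(g(X_{\pi(2j)})-g(X_{\pi(2j-1)})\big)^2
\]
and
\[
\sigma^2=s^2+\tfrac12E[\tau(X_i)^2]~,\qquad \sigma_n^2=\sigma^2+E[B_n]~,\qquad \nu=\sigma/p~,\qquad \nu_n=\sigma_n/p~.
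\]
Here $\nu^2$ is the limiting variance of \citet{BGST}, and $\sigma_n^2$ is the exact variance of $T_n(\Delta)$; see \eqref{eq:moments}. Our bounds involve
\[
\kappa=\frac{E[Z_i(1)^4+Z_i(0)^4]}{s^4}~,\qquad \rho_n=\sqrt{\frac{q}{np^2}}~,\qquad r_n=\sqrt{\frac\kappa n}+\frac\sigma s\,\rho_n~,
\]
where $q=p+2\min\{P\{D_i(0)=1\},P\{D_i(1)=0\}\}\le1$. Under one-sided noncompliance, $\rho_n=(np)^{-1/2}$.

Throughout, $G$ is a standard normal variable independent of everything else, with distribution function $\Phi$ and density $\phi$. We write $\dist(\xi,\xi')=\sup_t|P\{\xi\le t\}-P\{\xi'\le t\}|$. The letters $K$ and $c$ denote positive \emph{universal} constants, whose values may change from line to line.

\section{Main Results}\label{sec:main}

\subsection{Behavior of the Wald Estimator under Arbitrary Pairings}

Let $d_n=\dist(\sqrt n(\hat\Delta_n-\Delta)/\nu,\,G)$. The main theorem of \citet{BGST} gives sufficient conditions for $d_n\to0$. Our first result bounds $d_n$ on both sides.

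\begin{theorem}\label{thm:general}
Let Assumptions \ref{ass:Q}--\ref{ass:A} hold, and put $\beta_n=E[\min\{B_n,s^2\}]$. Then
\[
c\,\frac{\beta_n/\sigma^2}{\log(e\sigma^2/\beta_n)}-Kr_n\ \le\ d_n\ \le\ \frac{\beta_n}{s^2}+Kr_n~,
\]
where the first term is read as zero if $\beta_n=0$.
\end{theorem}

Truncation yields an exact condition that needs only second moments.

\begin{corollary}\label{cor:iff}
Let Assumptions \ref{ass:Q}--\ref{ass:A} hold with $Q$ fixed. Then $\sqrt n(\hat\Delta_n-\Delta)\cd N(0,\nu^2)$ if and only if $B_n\cp0$.
\end{corollary}

\begin{remark}\label{rem:close}
Corollary \ref{cor:iff} contains Theorem 3.1 of \citet{BGST}. Their pairs satisfy $n^{-1}\sum_j\|X_{\pi(2j)}-X_{\pi(2j-1)}\|^2\cp0$, so the imbalance in any Lipschitz function $g'$ vanishes. The expected imbalance in $g-g'$ is at most $4E[(g-g')(X_i)^2]$, which can be made arbitrarily small. Hence $B_n\cp0$.
\end{remark}

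\begin{remark}\label{rem:curse}
\citet[Theorem 3.1]{C26} shows that, for every pairing rule on $[0,1]^{k_x}$, some covariate distribution and some affine $g$ with gradient of norm at most one give $E[B_n]\ge cn^{-2/k_x}$. Take perfect compliance and outcomes equal to $g(X_i)$ plus standard normal noise. Since $B_n\le k_x$, Theorem \ref{thm:general} shows that $d_n$ is at least of order $n^{-2/k_x}/\log n$ for fixed $k_x\ge5$.
\end{remark}

\subsection{Behavior of the Wald Estimator with Sorted Pairs}

With sorted pairs, imbalance changes the scale of the estimator but has almost no effect on the shape of its distribution. This is our main result.

\begin{theorem}\label{thm:sorted}
Let Assumptions \ref{ass:Q}--\ref{ass:sort} hold. Then
\[
\dist\bigg(\frac{\sqrt n(\hat\Delta_n-\Delta)}{\nu_n},\,G\bigg)\le Kr_n=K\bigg(\sqrt{\frac\kappa n}+\frac\sigma s\sqrt{\frac q{np^2}}\bigg)~.
\]
Both terms are sharp, in that the left side is at least $c\min\{1,r_n\}$ in each of the following cases:
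\begin{enumerate}[\rm (i)]
\item perfect compliance with $Y_i(1)=Y_i(0)\sim\mathrm{Bernoulli}(\theta)$ independent of $X_i$, for any $\theta\in(0,1/2]$, where $\kappa$ is of order $1/\theta$;
\item a distribution with $\kappa\le1$, $\sigma=s$ and $q=1$, for any $n$ and $p$ such that $p\le c$ and $\rho_n\le c$.
\end{enumerate}
\end{theorem}

We next compare $\nu_n$ with $\nu$. Let $F$ be the distribution function of $h(X_i)$, and put
\[
U_i=(1-\zeta_i)F(h(X_i)-)+\zeta_iF(h(X_i))~.
\]
The $U_i$ are uniform on $[0,1]$ and almost surely order the units as in Assumption \ref{ass:sort}. Let $g_\ell=\sqrt2\,E[g(X_i)\cos(\ell\pi U_i)]$, where $\pi$ without an argument is the usual constant. Define
\[
e_n=E[\var[g(X_i)|U_i]]+\sum_{\ell\ge1}\min\{1,\ell^2/n^2\}\,g_\ell^2~.
\]

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:Q}--\ref{ass:sort} hold. Then $ce_n\le E[B_n]\le Ke_n$ and
\[
c\,e_n/\sigma_n^2-Kr_n\le d_n\le K(e_n/\sigma_n^2+r_n)~.
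\]
If $Q$ and $h$ are fixed and $h$ is one-to-one, then $\nu_n\to\nu$. If in addition $\kappa<\infty$ and $0<\gamma\le1/2$, then $d_n=O(n^{-\gamma})$ if and only if $\sum_{\ell\ge L}g_\ell^2=O(L^{-\gamma})$ as $L\to\infty$.
\end{theorem}

Smoothness thus determines how quickly the efficiency bound is approached. By Theorem \ref{thm:sorted}, it is not needed for normality.

\begin{remark}\label{rem:hilbert}
Every standard Borel space admits a one-to-one index. On $[0,1]^{k_x}$ with $k_x\ge2$, let $h(x)$ be the first time at which the Hilbert curve visits $x$. The curve is H\"older continuous with exponent $1/k_x$, and the within-pair gaps in $h$ sum to at most one. For Lipschitz $g$, Jensen's inequality therefore gives $B_n=O(n^{-2/k_x})$. By Remark \ref{rem:curse}, no pairing rule guarantees a better order.
\end{remark}

One might expect Theorem \ref{thm:sorted} to hold for any sensible pairing rule. It fails for minimum-distance matching, under any centering and scaling.

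\begin{theorem}\label{thm:optimal}
There are distributions $Q_n$ satisfying Assumption \ref{ass:Q}, with perfect compliance, $|Y_i(d)|\le2$, $s^2=2$ and $X_i\in\mathbf R^{n^4}$, that have the following property. If Assumption \ref{ass:A} holds and the pairs minimize $\sum_j\|X_{\pi(2j)}-X_{\pi(2j-1)}\|_2$, then
\[
\liminf_{n\to\infty}\ \inf_{a\in\mathbf R,\,b>0}\dist\big(\sqrt n(\hat\Delta_n-\Delta),\,a+bG\big)>0~.
\]
\end{theorem}

\subsection{Variance Estimation}

To use Theorem \ref{thm:sorted} we must estimate $\nu_n$ without assuming that neighbors are alike. We compare the second unit of each pair with the first unit of the next:
\[
\hat\sigma_n^2(\delta)=\frac1n\sum_{j=1}^{n-1}\Big(Y_{\pi(2j+1)}-Y_{\pi(2j)}-\delta\,(D_{\pi(2j+1)}-D_{\pi(2j)})\Big)^2~,\qquad \check\nu_n=\frac{\hat\sigma_n(\hat\Delta_n)}{|\hat p_n|}~.
\]
These two units are assigned independently. As a result, $\hat\sigma_n^2(\Delta)$ estimates $\sigma^2$ plus the imbalance between unpaired neighbors. Lemma \ref{lem:parity} shows that this imbalance is close to $E[B_n]$ even when neither is small.

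\begin{theorem}\label{thm:student}
Let Assumptions \ref{ass:Q}--\ref{ass:sort} hold. Then
\[
\dist\bigg(\frac{T_n(\Delta)}{\hat\sigma_n(\Delta)},\,G\bigg)\le K\sqrt{\frac\kappa n}~,\qquad
\dist\bigg(\frac{\sqrt n(\hat\Delta_n-\Delta)}{\check\nu_n},\,G\bigg)\le K\bigg(\sqrt{\frac\kappa n}+\rho_n\bigg)~.
\]
For $\alpha\in(0,1)$, the set $\mathcal C_n=\{\delta:|T_n(\delta)|\le\Phi^{-1}(1-\alpha/2)\,\hat\sigma_n(\delta)\}$ satisfies, whatever the value of $p$,
\[
\big|P\{\Delta\in\mathcal C_n\}-(1-\alpha)\big|\le K\sqrt{\kappa/n}~.
\]
\end{theorem}

If no rate is required, fourth moments can again be dropped.

\begin{corollary}\label{cor:ui}
Let Assumptions \ref{ass:Q}--\ref{ass:sort} hold, where $Q$, $h$ and the covariate space may change with $n$. Suppose that the variables $Z_i(a)^2/s^2$ are uniformly integrable. Then $P\{\Delta\in\mathcal C_n\}\to1-\alpha$. If also $\rho_n\to0$, then $\sqrt n(\hat\Delta_n-\Delta)/\nu_n\cd N(0,1)$ and $\check\nu_n/\nu_n\cp1$.
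\end{corollary}

\begin{remark}
This robustness has no first-order cost. Fix $Q$ and a one-to-one $h$, and let $\delta=\Delta+x/\sqrt n$. Then $T_n(\delta)=T_n(\Delta)-x\hat p_n$ and $|\hat\sigma_n(\delta)-\hat\sigma_n(\Delta)|\le|x|/\sqrt n$. Theorem \ref{thm:rate} and Lemma \ref{lem:trunc} give $T_n(\delta)/\hat\sigma_n(\delta)\cd N(-x/\nu,1)$. The test therefore has the same local power as the efficient Wald test.
\end{remark}

Finally, consider the pairs-of-pairs estimator of \citet{BGST}. If $\hat\delta_j$ is the treated-minus-control difference of $Y_i-\hat\Delta_nD_i$ in pair $j$, it equals
\[
\hat\nu_n^2=\frac1{n\hat p_n^2}\Big(\sum_{j\le n}\hat\delta_j^2-\sum_{j\le n/2}\hat\delta_{2j-1}\hat\delta_{2j}\Big)~.
\]
It cannot replace $\check\nu_n^2$ above, even with a single covariate.

\begin{theorem}\label{thm:pop}
Let Assumptions \ref{ass:A}--\ref{ass:sort} hold with $X_i\sim\mathrm{Unif}[0,1]$ and $h(x)=x$. There are distributions $Q_n$ satisfying Assumption \ref{ass:Q}, with perfect compliance and bounded $\kappa$, such that $\nu_n^2=\nu^2=18$ and $\hat\nu_n^2\cp25$.
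\end{theorem}

\section{Recommendations for Empirical Practice}\label{sec:recs}

When pairs are formed by sorting, we recommend reporting the Wald estimator with the set $\mathcal C_n$. Computing it requires only the sort order and the solution of a quadratic inequality. If the first stage is strong, the interval with standard error $\check\nu_n/\sqrt n$ has the same order of accuracy. With several covariates, sorting along a space-filling curve gives these guarantees together with asymptotic efficiency.

Three limits should be kept in mind. The index must be chosen independently of the experimental sample. Our guarantees concern coverage, and other designs may be more precise at a given sample size \citep[see][]{C26}. Finally, we have not computed the constant $K$ or run simulations.

\begin{thebibliography}{99}\small
\bibitem[Anderson and Rubin(1949)]{AR} Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20, 46--63.
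\bibitem[Aronow et~al.(2024)]{ACL} Aronow, P. M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.
\bibitem[Bai et~al.(2022)]{BRS} Bai, Y., Romano, J. P. and Shaikh, A. M. (2022). Inference in experiments with matched pairs. \emph{J. Amer. Statist. Assoc.} 117, 1726--1737.
\bibitem[Bai et~al.(2023a)]{BGST} Bai, Y., Guo, H., Shaikh, A. M. and Tabord-Meehan, M. (2023a). Inference in experiments with matched pairs and imperfect compliance. arXiv:2307.13094.
\bibitem[Bai et~al.(2023b)]{BLST} Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023b). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\bibitem[Bai et~al.(2026)]{BHRST} Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
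\bibitem[Chatterjee(2021)]{Chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2009--2022.
\bibitem[Chen and Shao(2007)]{CS} Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.
\bibitem[Cytrynbaum(2021)]{C21} Cytrynbaum, M. (2021, since revised). Optimal stratification of survey experiments. arXiv:2111.08157.
\bibitem[Cytrynbaum(2024)]{C24} Cytrynbaum, M. (2024). Finely stratified rerandomization designs. arXiv:2407.03279.
\bibitem[Cytrynbaum(2026)]{C26} Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
\bibitem[Fuller(1970)]{Fuller} Fuller, W. A. (1970). Sampling with random stratum boundaries. \emph{J. Roy. Statist. Soc. B} 32, 209--226.
\bibitem[Imbens and Angrist(1994)]{IA} Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
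\bibitem[Imbens and Rosenbaum(2005)]{IR} Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. Roy. Statist. Soc. A} 168, 109--126.
\bibitem[Massart(1990)]{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem[Tian et~al.(2025)]{TYD} Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry--Esseen bounds and their applications to statistics. arXiv:2503.13986.
\bibitem[von Neumann(1941)]{vN} von Neumann, J. (1941). Distribution of the ratio of the mean square successive difference to the variance. \emph{Ann. Math. Statist.} 12, 367--395.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}

The general results are invariant to rescaling the outcomes, so we take $s=1$ except in explicit examples. In proving a bound that contains $\kappa$, we assume $\kappa<\infty$. Note that $\kappa\ge1/2$ and $1\le\sigma\le\sigma_n$. The lemmas are collected in Section \ref{sec:aux}.

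Write $T_n=T_n(\Delta)$, $Z_i=Z_i(A_i)$ and $v(x)=\sum_a\var[Z_i(a)|X_i=x]$. Let $\delta_j$ be the treated-minus-control difference of $Z_i$ in pair $j$, so that $T_n=n^{-1/2}\sum_j\delta_j$. Suppose pair $j$ has covariates $x$ and $x'$. Averaging over its coin shows that, given $\F$, $\delta_j$ has mean $(\tau(x)+\tau(x'))/2$ and variance $(g(x)-g(x'))^2+(v(x)+v(x'))/2$. Hence
\begin{equation}\label{eq:moments}
E[T_n|\F]=S_n:=\frac1{2\sqrt n}\sum_{i\le2n}\tau(X_i)~,\qquad \var[T_n|\F]=\bar v_n+B_n~,\qquad \bar v_n:=\frac1{2n}\sum_{i\le2n}v(X_i)~.
\end{equation}
Put $M_n=S_n+\sqrt{s^2+B_n}\,G$. For $0<a\le b$ we have
\begin{equation}\label{eq:scale}
c\,(1-a/b)\le\sup_x|\Phi(x/\sqrt a)-\Phi(x/\sqrt b)|\le1-a/b~.
\end{equation}
For the lower bound, take $x=\sqrt a$. For the upper bound, the supremum is at most $\min\{\frac12,\frac18\log(b/a)\}$, since $|x\phi(x)|\le1/4$.

We use the Efron--Stein inequality in the following form. If $\Lambda$ is a function of independent variables and $\Lambda_j$ is any function of all of them except the $j$th, then $\var[\Lambda]\le\sum_jE[(\Lambda-\Lambda_j)^2]$.

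\subsection{Proof of Theorem \ref{thm:general}}

Apply Lemma \ref{lem:mix}(a) with $\gamma=1$ and $\Lambda=\hat p_n/p$, where $\Lambda_j$ omits the two terms from pair $j$. The variable $E[\hat p_n|\F]=(2n)^{-1}\sum_iP\{C_i=1|X_i\}$ has mean $p$ and variance at most $p/(2n)$. Moreover,
\[
E\sum_j(D_{\pi(2j)}-D_{\pi(2j-1)})^2\le\min\Big\{E\sum_iD_i,\ E\sum_i(1-D_i)\Big\}=nq~.
\]
Thus $\Theta^2\le2\rho_n^2$. Since $p\sqrt n(\hat\Delta_n-\Delta)=T_n/\Lambda$ when $\Lambda\neq0$, we obtain
\begin{equation}\label{eq:wald}
E[(\hat p_n/p-1)^2]\le2\rho_n^2~,\qquad \dist\big(p\sqrt n(\hat\Delta_n-\Delta),M_n\big)\le Kr_n~.
\end{equation}
Lemma \ref{lem:mix}(b) with $b=0$ now gives the upper bound.

For the lower bound, suppose $\beta_n>0$. By \eqref{eq:wald} and Lemma \ref{lem:mix}(b), $d_n\ge\dist(M_n,S_n+G)-Kr_n$. Let $\ell=\log(e\sigma^2/\beta_n)\ge1$, $L^2=96\sigma^2\ell$ and $\psi(x)=e^{-x^2/(2L^2)}$. Define
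\[
H(y,u)=E[\psi(y+\sqrt u\,G)]=\frac L{\sqrt{L^2+u}}\exp\Big(-\frac{y^2}{2(L^2+u)}\Big)~,\quad\text{so that}\quad -\partial_uH=\frac H{2(L^2+u)}\Big(1-\frac{y^2}{L^2+u}\Big)~.
\]
For $|y|\le L/2$, $H$ is decreasing in $u$. If also $1\le u\le2$, then $H\ge1/2$ and $-\partial_uH\ge1/(16L^2)$. Since $0\le H\le1$ and $\psi$ has total variation $2$,
\[
2\dist(M_n,S_n+G)\ge E[H(S_n,1)-H(S_n,1+B_n)]\ge\frac{\beta_n}{16L^2}-2P\{|S_n|>L/2\}~.
\]
By the symmetry of $G$ and Lemma \ref{lem:mix}(b),
\[
2P\{|S_n|>L/2\}\le4P\{|S_n+G|>L/2\}\le8e^{-12\ell}+K\sqrt{\kappa/n}~.
\]
Finally, $\beta_n/(16L^2)=e^{1-\ell}/(1536\ell)\ge16e^{-12\ell}$ for $\ell\ge1$. So $2\dist(M_n,S_n+G)\ge\beta_n/(32L^2)-K\sqrt{\kappa/n}$, which proves the claim. \qed

\subsection{Proof of Corollary \ref{cor:iff}}

The first bound in \eqref{eq:wald} does not use $\kappa<\infty$, so $\hat p_n\cp p$. By Lemma \ref{lem:trunc}, the stated convergence is therefore equivalent to $M_n\cd N(0,\sigma^2)$. If $B_n\cp0$, this follows from the central limit theorem for $S_n$.

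Conversely, $S_n^2$ is uniformly integrable, because $S_n$ converges in distribution to a limit with the same second moment. So is $B_n\le2n^{-1}\sum_ig(X_i)^2$, and hence so is $M_n^2$. If $M_n\cd N(0,\sigma^2)$, it follows that $\sigma^2+E[B_n]=E[M_n^2]\to\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:sorted}}

Apply Lemma \ref{lem:parity} with $f(x,x')=(g(x)-g(x'))^2$ and $\bar f=2g^2$. It gives $\var[B_n]\le K\kappa/n$. Lemma \ref{lem:mix}(b) with $b=E[B_n]$ then yields
\begin{equation}\label{eq:Mnormal}
\dist(M_n,\sigma_nG)\le K\sqrt{\kappa/n}~.
\end{equation}
Together with \eqref{eq:wald}, this proves the upper bound.

In case (i), $1/(8\theta)\le\kappa\le1/\theta$ and $r_n\le K(n\theta)^{-1/2}$. The variable $n\hat\Delta_n$ is integer-valued with variance at most $2n\theta$. By Chebyshev's inequality it has an atom of mass at least $c/(1+\sqrt{n\theta})$. Its distance from any continuous distribution is at least half that mass.

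For case (ii), let always-takers and never-takers each have probability $(1-p)/2$, with compliance type independent of $X_i$. Let $Y_i(1)=Y_i(0)$ equal $1$ for always-takers, $-1$ for never-takers and $0$ for compliers. Then $\Delta=0$, $q=1$, $B_n=0$ and $\sigma^2=s^2=2(1-p)$. For $p\le1/2$ we also have $\kappa\le1$ and $r_n\le2\rho_n$.

Put $\Lambda'=\sum_iC_i/(2np)$. Since $(2A_i-1)(2D_i-1)=(2A_i-1)Y_i+C_i$, we have $\hat p_n/p=\Lambda'+\rho_nT_n/2$. Apply Lemma \ref{lem:mix} to $\Lambda'$, again omitting one pair at a time, so that $\Theta^2\le1/(np)=p\rho_n^2$. It shows that $P\{\Lambda'=0\}\le p\rho_n^2$ and that $t=T_n/\Lambda'$ satisfies $\dist(t,\sigma G)\le K\rho_n\sqrt p$. If $\sigma\rho_n<2$, $\Lambda'>0$ and $-2/\rho_n<t\le\sigma(1+\sigma\rho_n/2)$, then $p\sqrt n\hat\Delta_n=t/(1+\rho_nt/2)\le\sigma$. Therefore
\[
P\{\sqrt n\hat\Delta_n/\nu_n\le1\}\ge\Phi(1+\sigma\rho_n/2)-\Phi\big(-2/(\sigma\rho_n)\big)-K\rho_n\sqrt p\ge\Phi(1)+c\rho_n
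\]
when $p$ and $\rho_n$ are below a small universal constant. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $N=2n$ and $\bar g(u)=E[g(X_i)|U_i=u]$. The order statistics $(U_{(i)},U_{(i+1)})$ have density $N(N-1)\binom{N-2}{i-1}u^{i-1}(1-w)^{N-1-i}$ on $u<w$. Summing over odd $i$ and dividing by $n$ gives
\[
(N-1)\big[(1-w+u)^{N-2}+(1-w-u)^{N-2}\big]~.
\]
Let $k$ be the $2$-periodic function equal to $\frac12(N-1)(1-|x|)^{N-2}$ on $[-1,1]$. Since $N$ is even, and the covariates are independent given the $U_i$,
\[
E\Big[\frac1n\sum_jg(X_{\pi(2j-1)})g(X_{\pi(2j)})\Big]=\int_0^1\!\!\int_0^1\bar g(u)\bar g(w)\,[k(u-w)+k(u+w)]\,du\,dw~.
\]
The cosine basis diagonalizes this kernel:
\[
\int_0^1[k(u-w)+k(u+w)]\cos(\ell\pi w)\,dw=\int_{-1}^1k(u-w)\cos(\ell\pi w)\,dw=\lambda_\ell\cos(\ell\pi u)~,
\]
where $\lambda_\ell=E[\cos(\ell\pi R)]$ and $R\sim\mathrm{Beta}(1,N-1)$. As $\bar g$ has mean zero, Parseval's identity gives
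\[
E[B_n]=2E[\var[g(X_i)|U_i]]+2\sum_{\ell\ge1}(1-\lambda_\ell)g_\ell^2~.
\]
Put $y=\ell\pi/N$. From $E[R^2]\le2/N^2$ we get $1-\lambda_\ell\le\min\{2,y^2\}$. The density of $R$ is at least $N/e$ on $[0,1/N]$, so $1-\lambda_\ell\ge(1-y^{-1}\sin y)/e\ge c\min\{1,y^2\}$. Thus $ce_n\le E[B_n]\le Ke_n$. By Theorem \ref{thm:sorted}, $|d_n-\dist(\sigma_nG,\sigma G)|\le Kr_n$, and \eqref{eq:scale} gives the bounds on $d_n$.

If $h$ is one-to-one, then $X_i=h^{-1}(F^{-1}(U_i))$ almost surely, so the first term of $e_n$ is zero. Dominated convergence gives $e_n\to0$. The last claim follows from $r_n=O(n^{-1/2})$ and
\[
\sum_{\ell\ge n}g_\ell^2\le e_n=\frac1{n^2}\sum_{L=1}^n(2L-1)\sum_{\ell\ge L}g_\ell^2~.
\]
\qed

\subsection{Proof of Theorem \ref{thm:optimal}}

For large $n$, let $m=\lfloor\sqrt n/4\rfloor$. The support of $X_i$ has $n^3$ points of each of the types $1,\dots,m$. Points of types $k$ and $k+1$ are at distance $1-2\eta$ if $k\le m-2$, and at distance $1-\eta$ if $k=m-1$. Any other two points are at distance $1$. For small $\eta>0$, depending on $n$, such points exist in $\mathbf R^{n^4}$. Indeed, the Gram matrix of the edges at one vertex of a regular simplex is positive definite, and it remains so when the distances are slightly perturbed.

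Type $1$ has probability $1/(2m-1)$, each other type has probability $2/(2m-1)$, and $X_i$ is uniform within its type. For a unit of type $k$, let $Y_i(1)=Y_i(0)=\mu_k+\epsilon_i$, where $(\mu_1,\mu_2,\dots)=(0,0,1,1,0,0,\dots)$ and $\epsilon_i$ is an independent random sign. Then $0\le B_n\le1$. By \eqref{eq:wald}, $\sqrt n(\hat\Delta_n-\Delta)$ is within distance $K/\sqrt n$ of $\sqrt{2+B_n}\,G$.

Let $N_k$ count the units of type $k$. Put $y_0=0$ and $y_k=N_k-y_{k-1}$, so that $E[y_k]=2n/(2m-1)\ge4\sqrt n$ for $k\ge1$. Up to sign, $y_k$ is the number of units of odd type at most $k$ minus the number of even type at most $k$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, each count is within $2\sqrt n$ of its mean for all $k$, except with probability at most $2e^{-4}$. The $X_i$ are distinct with probability tending to one. For large $n$, the event $\mathcal E$ that they are distinct and all $y_k\ge0$ therefore has probability at least $0.9$.

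Let $x_k$ count the pairs with types $\{k,k+1\}$, and put $x_0=0$. On $\mathcal E$, the total distance of a pairing is
\[
n-\eta\sum_{k=1}^{m-1}(x_{k-1}+x_k)\ge n-\eta\sum_{k=1}^{m-1}N_k~.
\]
Equality holds exactly when $x_k=y_k$ for all $k<m$. This is feasible on $\mathcal E$, with the remaining units of type $m$ paired among themselves. So on $\mathcal E$ every optimal pairing has
\[
B_n=\tilde B_n:=\frac1n\sum_{k<m,\ k\text{ even}}y_k~.
\]
The variable $\tilde B_n$ is a sum of $2n$ i.i.d.\ terms, in which a unit of type $j$ contributes $[(-1)^j(m-j)/2+O(1)]/n$. The terms are uniformly small, and $\var[\tilde B_n]\sim m^2/(6n)\to1/96$. Hence $\tilde B_n-E[\tilde B_n]\cd N(0,1/96)$, and no subsequence of $B_n$ converges in probability to a constant.

Every subsequence thus has a further subsequence along which $\sqrt n(\hat\Delta_n-\Delta)\cd\sqrt{2+B}\,G$, where $B$ is bounded, nondegenerate and independent of $G$. This limit has kurtosis above $3$. A weak limit of normal distributions is normal or degenerate, so the result follows. \qed

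\subsection{Proof of Theorem \ref{thm:student}}

We have $\hat\sigma_n^2(\Delta)=n^{-1}\sum_{j<n}(Z_{\pi(2j+1)}-Z_{\pi(2j)})^2$. Given $\F$, the variable $Z_i$ has mean $g(X_i)$ and variance $w(X_i)$, where $w=v/2+\tau^2/4$. Units in different pairs are conditionally independent. In Lemma \ref{lem:parity}, take
\[
f(x,x')=(g(x)-g(x'))^2+w(x)+w(x')~,\qquad \bar f=2g^2+w~.
\]
Then $\bar f(X_i)\le2E[Z_i^2|\F]$, so $E[\bar f(X_i)^2]\le2\kappa$. In the notation of that lemma,
\[
E[\hat\sigma_n^2(\Delta)|\F]=\Sigma_{\rm even}/n~,\qquad E[\Sigma_{\rm odd}]/n=E[B_n]+2E[w(X_i)]=\sigma_n^2~.
\]
The lemma therefore gives $E[(E[\hat\sigma_n^2(\Delta)|\F]-\sigma_n^2)^2]\le K\kappa/n$.

Let $\Lambda=\hat\sigma_n^2(\Delta)/\sigma_n^2$, and let $\Lambda_j$ omit the at most two summands that involve pair $j$. Then
\[
\sum_jE[(\Lambda-\Lambda_j)^2]\le\frac K{n^2\sigma_n^4}\sum_iE[Z_i^4]\le\frac{K\kappa}{n\sigma_n^4}~.
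\]
In Lemma \ref{lem:mix}(a) we thus have
\begin{equation}\label{eq:varhat}
E\big[(\hat\sigma_n^2(\Delta)/\sigma_n^2-1)^2\big]\le\Theta^2\le K\kappa/(n\sigma_n^4)~,
\end{equation}
so $\sigma\Theta\le K\sqrt{\kappa/n}$. That lemma with $\gamma=1/2$, combined with \eqref{eq:Mnormal}, proves the first bound. The coverage bound follows, because \eqref{eq:varhat} also gives $P\{\hat\sigma_n(\Delta)=0\}\le K\sqrt{\kappa/n}$.

For the second bound, we may assume $\rho_n\le1$. By monotonicity,
\[
\sum_{j<n}(D_{\pi(2j+1)}-D_{\pi(2j)})^2\le\min\Big\{\sum_iD_i(1),\ \sum_i(1-D_i(0))\Big\}~.
\]
One of the sums on the right is binomial with mean at most $2nq$. By Chebyshev's inequality, it exceeds $4nq$ with probability at most $1/(2nq)\le\rho_n^2$. Also $P\{\hat p_n<p/2\}\le8\rho_n^2$ by \eqref{eq:wald}. Outside these two events, the triangle inequality gives
\begin{equation}\label{eq:plugin}
|\hat\sigma_n(\hat\Delta_n)-\hat\sigma_n(\Delta)|\le2\sqrt q\,|\hat\Delta_n-\Delta|\le4\rho_n|T_n|~.
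\end{equation}
Let $t_1=T_n/\hat\sigma_n(\Delta)$ and $t_2=\sqrt n(\hat\Delta_n-\Delta)/\check\nu_n$. Exclude also the events $\hat\sigma_n(\Delta)=0$ and $|t_1|>1/(8\rho_n)$. By the first bound, the total excluded probability is at most $K(\sqrt{\kappa/n}+\rho_n)$. On what remains, $t_2=t_1/(1+u)$ with $|u|\le4\rho_n|t_1|\le1/2$. Hence
\[
|\Phi(t_2)-\Phi(t_1)|\le8\rho_nt_1^2\,\phi(2t_1/3)\le K\rho_n~.
\]
Since $\dist(t,G)=\sup_{0<x<1}|P\{\Phi(t)\le x\}-x|$ for any random variable $t$, the second bound follows from the first. \qed

\subsection{Proof of Corollary \ref{cor:ui}}

The coverage claim follows from Lemma \ref{lem:trunc}. If $\rho_n\to0$, then $\hat p_n/p\cp1$ and \eqref{eq:plugin} holds with probability tending to one. Neither fact uses $\kappa<\infty$. The other claims follow from Lemma \ref{lem:trunc} and Slutsky's theorem. \qed

\subsection{Proof of Theorem \ref{thm:pop}}

Let $\omega=\pi\lceil2n/\pi\rceil$, $\tau(x)=8\cos(\omega x)$ and $Y_i(d)=(d-\frac12)\tau(X_i)+\epsilon_i$, where $\epsilon_i\sim N(0,1)$ is independent of $X_i$. Then $\Delta=0$, $g=0$, $s^2=2$ and $E[\tau(X_i)^2]=32$, so $\nu_n^2=\nu^2=18$. Write $X_{(i)}$ for the order statistics and $\tau_i=\tau(X_{(i)})$.

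We claim that for $k=1,2,3$, the average of $\tau_i\tau_{i+k}$ over $i$ in any residue class modulo $4$ tends in probability to $32\gamma_k$, where $(\gamma_1,\gamma_2,\gamma_3)=(\frac12,0,-\frac14)$. Write
\[
\tau_i\tau_{i+k}/32=\cos(\omega(X_{(i+k)}-X_{(i)}))+a_i~,\qquad a_i=\cos(\omega(X_{(i+k)}+X_{(i)}))~.
\]
Represent $X_{(i)}$ as $\Gamma_i/\Gamma_{2n+1}$, where the $\Gamma_i$ are partial sums of standard exponential variables. Since $\omega/\Gamma_{2n+1}\cp1$ and the cosine is Lipschitz, the average of the first term tends to $E[\cos\Gamma_k]=\mathrm{Re}\,(1-\sqrt{-1})^{-k}=\gamma_k$.

For the second term, fix $\varepsilon\in(0,1)$ and take $i\ge\varepsilon n$ and $i'\ge i+k+\varepsilon n$. Condition on $z=X_{(i+k)}-X_{(i)}$ and on $(X_{(l)})_{l\ge i'}$. Then $X_{(i)}/(X_{(i')}-z)\sim\mathrm{Beta}(i,i'-i-k)$. This density is unimodal and is $O(\sqrt n)$ for fixed $\varepsilon$. Integration by parts shows that the conditional mean of $a_i$ is $O(\sqrt n)/(\omega(X_{(i')}-z))$. As $|a_i|\le1$ and $X_{(i')}-z\ge X_{(\lceil\varepsilon n\rceil)}\cp\varepsilon/2$, we get $E[a_ia_{i'}]\to0$ uniformly in such $(i,i')$. The other index pairs with $i\le i'$ form a fraction $O(\varepsilon)$ of the total. So the average of the $a_i$ tends to zero in $L^2$, which proves the claim.

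Now $\hat\delta_j=(\tau_{2j-1}+\tau_{2j})/2+\epsilon_j'-\hat\Delta_n$, where the $\epsilon_j'$ are i.i.d.\ $N(0,2)$ and independent of the covariates, and $\hat\Delta_n\cp0$. It follows that
\[
\hat\nu_n^2\cp2+16(1+\gamma_1)-4(\gamma_1+2\gamma_2+\gamma_3)=25~.
\]
\qed

\subsection{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:parity}
Let Assumption \ref{ass:sort} hold. Let $f$ be measurable with $|f(x,x')|\le\bar f(x)+\bar f(x')$, where $\bar f\ge0$ and $E[\bar f(X_i)^2]<\infty$. Put $f_i=f(X_{\pi(i)},X_{\pi(i+1)})$ for $1\le i<2n$. Let $\Sigma_{\rm odd}$ and $\Sigma_{\rm even}$ be the sums of $f_i$ over odd and even $i$. Then
\[
\var[\Sigma_{\rm odd}]+E\big[(\Sigma_{\rm even}-E[\Sigma_{\rm odd}])^2\big]\le Kn\,E[\bar f(X_i)^2]~.
\]
\end{lemma}

\begin{proof}
Let $N=2n$. It suffices to bound $\var[\Sigma_{\rm odd}+\Sigma_{\rm even}]$ and $E[(\Sigma_{\rm odd}-\Sigma_{\rm even})^2]$ by $KN\,E[\bar f(X_i)^2]$.

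Deleting the unit of rank $i$ changes the sum of $f$ over consecutive units by at most $2\sum_{|l-i|\le1}\bar f(X_{\pi(l)})$. The squares of these changes add up to at most $36\sum_i\bar f(X_i)^2$. The Efron--Stein inequality, applied to the independent vectors $(X_i,\zeta_i)$, gives the first bound.

For the second, we show that
\begin{equation}\label{eq:positive}
J:=\sum_{i\ge1,\ i+2\le k\le N-1}(-1)^{k-i}E[(f_i-f_k)^2]\ge0~.
\end{equation}
Given $U_1,\dots,U_N$, the $X_i$ are independent, and the law of each depends only on its own $U_i$. So there is a single function $\psi\ge0$ such that, for all $k\ge i+2$,
\[
E[(f_i-f_k)^2]=E[\psi(U_{(i)},U_{(i+1)},U_{(k)},U_{(k+1)})]~.
\]
On $0<u_1<u_2<u_3<u_4<1$, these four order statistics have density
\[
\frac{N!}{(i-1)!\,(k-i-2)!\,(N-k-1)!}\,u_1^{i-1}(u_3-u_2)^{k-i-2}(1-u_4)^{N-k-1}~.
\]
As $(i,k)$ varies, the exponents range over all triples of nonnegative integers with sum $N-4$. By the multinomial theorem,
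\[
J=\frac{N!}{(N-4)!}\int_{0<u_1<\dots<u_4<1}\psi(u)\,\big(u_1-(u_3-u_2)+1-u_4\big)^{N-4}\,du~.
\]
This is nonnegative because $N$ is even, which proves \eqref{eq:positive}.

Expanding the squares in \eqref{eq:positive} gives
\[
2\sum_{k\ge i+2}(-1)^{k-i}E[f_if_k]\le\sum_{k\ge i+2}(-1)^{k-i}E[f_i^2+f_k^2]\le2\sum_iE[f_i^2]~.
\]
The last step holds because, with either index fixed, the signs sum to $0$ or $1$. Adding the diagonal and adjacent terms,
\[
E[(\Sigma_{\rm odd}-\Sigma_{\rm even})^2]\le\sum_iE[f_i^2]+2\sum_iE|f_if_{i+1}|+2\sum_iE[f_i^2]\le5\sum_iE[f_i^2]\le20N\,E[\bar f(X_i)^2]~.\qedhere
\]
\end{proof}

The next statement is contained in Theorem 2.1 of \citet{CS}.

\begin{lemma}\label{lem:CS}
Let $O_1,\dots,O_n$ be independent. Let $\xi_j$ be a mean-zero function of $O_j$, with $\sum_jE[\xi_j^2]=1$, and put $W=\sum_j\xi_j$. Let $R$ be a function of $O_1,\dots,O_n$, and let $R_j$ be a function of all of them except $O_j$. Then
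\[
\dist(W+R,G)\le6.1\sum_jE|\xi_j|^3+E|WR|+\sum_jE|\xi_j(R-R_j)|~.
\]
\end{lemma}

From now on, $O_j$ denotes the assignments, potential outcomes and potential take-up decisions in pair $j$. The $O_j$ are independent given $\F$.

\begin{lemma}\label{lem:mix}
Let Assumptions \ref{ass:Q}--\ref{ass:A} hold with $s=1$.
\begin{enumerate}[\rm (a)]
\item Let $\Lambda,\Lambda_1,\dots,\Lambda_n$ be square-integrable functions of $(X_i,\zeta_i)_{i\le2n}$ and $O_1,\dots,O_n$, where $\Lambda_j$ does not depend on $O_j$. Put
\[
\Theta^2=E[(E[\Lambda|\F]-1)^2]+\sum_jE[(\Lambda-\Lambda_j)^2]~.
\]
Then $E[(\Lambda-1)^2]\le\Theta^2$. For $\gamma\in\{\frac12,1\}$, however the ratio is defined when $\Lambda\le0$,
\[
\dist(T_n/\Lambda^\gamma,M_n)\le K\big(\sqrt{\kappa/n}+\sigma\Theta\big)~.
\]
\item We have $\dist(S_n+G,\sigma G)\le K\sqrt{\kappa/n}$. For every constant $b\ge0$,
\[
\dist\big(M_n,\sqrt{\sigma^2+b}\,G\big)\le E[\min\{1,|B_n-b|\}]+K\sqrt{\kappa/n}~.
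\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $E_\F$ for expectation given $\F$. Let $\theta^2=(E_\F\Lambda-1)^2+\sum_jE_\F(\Lambda-\Lambda_j)^2$, so that $E[\theta^2]=\Theta^2$. The Efron--Stein inequality gives $E_\F(\Lambda-1)^2\le\theta^2$, and therefore $E_\F|\Lambda_j-1|\le2\theta$. In particular $P\{\Lambda<1/2\}\le2\Theta$. We may thus replace $T_n/\Lambda^\gamma$ by $T_n(1+H(\Lambda))$, where $H(x)=\max\{x,1/2\}^{-\gamma}-1$ is $4$-Lipschitz and $H(1)=0$.

Let $V=\bar v_n+B_n$ and $L=n^{-2}\sum_jE_\F(\delta_j-E_\F\delta_j)^4$. We have $E[L]\le K\kappa/n$ and $E[(\bar v_n-1)^2]\le\kappa/n$. So the event $\Omega=\{\bar v_n\ge1/2,\ L\le1\}\in\F$ fails with probability at most $K\sqrt{\kappa/n}$. On $\Omega$, set
\[
\xi_j=\frac{\delta_j-E_\F\delta_j}{\sqrt{nV}}~,\quad W=\sum_j\xi_j~,\quad m=\frac{S_n}{\sqrt V}~,\quad R=(W+m)H(\Lambda)~,\quad R_j=(W-\xi_j+m)H(\Lambda_j)~.
\]
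Then $T_n(1+H(\Lambda))/\sqrt V=m+W+R$. By \eqref{eq:moments}, $\sum_jE_\F\xi_j^2=1$, and also $\sum_jE_\F\xi_j^4\le4L$. Consequently,
\[
\sum_jE_\F|\xi_j|^3\le2\sqrt L~,\qquad E_\F W^4\le7~,\qquad E_\F\Big(\sum_j\xi_j^2\Big)^2\le5~.
\]
The Cauchy--Schwarz inequality gives $E_\F|WR|\le K(1+|m|)\theta$. Next,
\[
R-R_j=(W+m)(H(\Lambda)-H(\Lambda_j))+\xi_jH(\Lambda_j)~,
\]
and $\xi_j$ is conditionally independent of $\Lambda_j$. Hence
\[
\sum_jE_\F|\xi_j(R-R_j)|\le4E_\F\Big[|W+m|\Big(\sum_j\xi_j^2\Big)^{1/2}\Big(\sum_j(\Lambda-\Lambda_j)^2\Big)^{1/2}\Big]+8\theta\le K(1+|m|)\theta~.
\]
Apply Lemma \ref{lem:CS} conditionally on $\F$, and then use \eqref{eq:scale} to replace $V$ by $1+B_n$. On $\Omega$,
\[
\sup_t\Big|P\{T_n(1+H(\Lambda))\le t\mid\F\}-\Phi\Big(\frac{t-S_n}{\sqrt{1+B_n}}\Big)\Big|\le K\sqrt L+K(1+|S_n|)\theta+|\bar v_n-1|~.
\]
Now take expectations. Since $1+E[S_n^2]=\sigma^2$, we have $E[(1+|S_n|)\theta]\le\sqrt2\,\sigma\Theta$, and (a) follows.

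(b) The variable $S_n+G$ has the law of a sum of $2n$ i.i.d.\ terms $\tau(X_i)/(2\sqrt n)+G_i/\sqrt{2n}$, where the $G_i$ are independent standard normal variables. Their variances sum to $\sigma^2\ge1$ and their fourth moments to at most $K\kappa/n$. The classical Berry--Esseen theorem and the Cauchy--Schwarz inequality give the first claim. Adding an independent $N(0,b)$ variable to both sides cannot increase the distance. Finally, \eqref{eq:scale} applied given $\F$ shows that $\dist(M_n,S_n+\sqrt{1+b}\,G)\le E[\min\{1,|B_n-b|\}]$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let Assumptions \ref{ass:Q}--\ref{ass:A} hold with $s=1$, where $Q$ may depend on $n$ and the $Z_i(a)^2$ are uniformly integrable. Then the L\'evy distance between the laws of $T_n$ and $M_n$ tends to zero. If Assumption \ref{ass:sort} also holds, then $T_n/\sigma_n\cd N(0,1)$ and $\hat\sigma_n(\Delta)/\sigma_n\cp1$.
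\end{lemma}

\begin{proof}
Regard all quantities as functions of $(Z_i(1),Z_i(0))$. Then $T_n$ and $S_n$ are linear, while $s$, $\sigma_n$, $\sqrt{s^2+B_n}$ and $\hat\sigma_n(\Delta)$ are seminorms. Each has $L^2$ norm at most $K(\sum_aE[Z_i(a)^2])^{1/2}$. Replace $Z_i(a)$ by $Z_i(a)I\{|Z_i(a)|\le L\}$ minus its mean. Each of these quantities, and also $M_n$, then changes by at most $K\varepsilon_L$ in $L^2$, where
\[
\varepsilon_L^2=\sup_n\sum_aE[Z_i(a)^2I\{|Z_i(a)|>L\}]\to0\quad\text{as }L\to\infty~.
\]
For large fixed $L$, the truncated variables have $s\ge1/2$ and bounded $\kappa$. The proofs of Lemma \ref{lem:mix}, \eqref{eq:Mnormal} and \eqref{eq:varhat} apply to any mean-zero functions of a unit's potential outcomes and take-up decisions for which $s>0$. So all three conclusions hold for the truncated variables, taking $\Lambda=\Lambda_j=1$ in Lemma \ref{lem:mix}. The L\'evy distance between $\xi$ and $\xi'$ is at most $\min\{\dist(\xi,\xi'),E[(\xi-\xi')^2]^{1/3}\}$. Letting $n\to\infty$ and then $L\to\infty$ completes the proof.
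\end{proof}

\end{document}
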